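# A Sharp Threshold for Learning Pure Equilibria in Random Two-Player Quantum Games

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we ask how often the "follow the quantum regularized leader" (FTQL) dynamics have a pure equilibrium to converge to. We consider two players with Hilbert spaces of dimension $d+1$ and GUE payoff observables with correlation $\rho\in[0,1)$. We call a pure profile *learnable* if it attracts a set of initial conditions of positive measure. For a class of regularizers that includes the Euclidean, von Neumann and Tsallis ones, we find a sharp threshold as $d\to\infty$, located at
$$\rho_*=\frac{4-3\log3}{3\log3-2}\approx0.543 .$$
Specifically, (*i*) below $\rho_*$, a learnable profile exists with exponentially small probability; and (*ii*) above $\rho_*$, there are exponentially many with high probability. We determine both exponents exactly. By contrast, the corresponding classical games have an attracting equilibrium with high probability for every $\rho>0$. Finally, we show that variationally stable states are exponentially unlikely on both sides of the threshold.

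## 1. Introduction

Lotidis, Mertikopoulos and Bambos [1] introduced the FTQL dynamics and gave a quantum version of the folk theorem of evolutionary game theory. It has two stability statements: consistently asymptotically stable states must be pure, and variational stability suffices for attraction. The latter condition also underlies the local guarantees for payoff-based learning in [2]. Related work treats recurrence [3] and rate lower bounds [4] in zero-sum games, as well as common-interest games [5].

The classical version of this selection principle often has something to select. A large bimatrix game with independent Gaussian payoffs has a strict equilibrium with probability tending to $1-1/e$, and any positive correlation between the payoffs makes the number of strict equilibria diverge [6]. Each of them is attracting under regularized learning [7]. This leads to our question:

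> *How likely is a large quantum game to have a pure equilibrium that regularized learning can reach?*

**Our contributions.** We answer this for two-player Gaussian quantum games with correlation $\rho\in[0,1)$. The answer is governed by
$$\Sigma(\rho)=2\log3-\frac43\cdot\frac{2+\rho}{1+\rho},$$
which increases with $\rho$ and vanishes at $\rho_*$. Below $\rho_*$, the quantity $e^{d\Sigma(\rho)+o(d)}$ is the probability that a learnable pure profile exists. Above $\rho_*$, it is their typical number. For independent payoffs, the classical constant $1-1/e$ thus becomes $e^{-(0.469\ldots+o(1))d}$, which is doubly exponentially small in the number of qubits.

This limits how far the results of [1] can be improved. Below $\rho_*$, no weakening of variational stability can certify local convergence to a pure profile in more than an exponentially small fraction of games. Above $\rho_*$, variational stability typically certifies none of the exponentially many learnable equilibria.

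The closest mathematical precedents concern random non-gradient vector fields. Garcia [8] and Ben Arous, Fyodorov and Khoruzhenko [9] identified a transition in the *expected* number of stable equilibria. Kivimae [10] confirmed it for typical spherical systems of degree $p>9$, building on the second moment method of Subag [11]; see [12] for a recent replica analysis. Per real dimension, $\Sigma$ coincides with Garcia's exponent for $p=4$ and asymmetry parameter $(1+2\rho)/3$.

In those models, stability is decided by a shifted elliptic matrix, whose joint eigenvalue law is explicit. Under FTQL it is decided by a quotient $H^{-1}B$ of structured random matrices, where $H$ may be nearly singular. Our main technical result is a bound on spectral holes of random matrix pencils that handles this case.

## 2. Preliminaries

**Notation.** We put
$$n=2d,\qquad \lambda=1+\rho,\qquad T=2(1-\rho^2),\qquad R=\begin{pmatrix}1&\rho\\ \rho&1\end{pmatrix}.$$
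We write $\operatorname{tr}_n=\frac1n\operatorname{tr}$ and $\|\cdot\|$ for the operator norm. A sequence is *negligible* if it is $O(e^{-Ln})$ for every $L$. In probabilistic estimates, constants do not depend on $d$.

**Random quantum games.** Player $i\in\{1,2\}$ chooses a density matrix $X_i$ on $\mathbb C^{d+1}$ and receives
$$u_i(X)=\operatorname{tr}[A_i(X_1\otimes X_2)]=\operatorname{tr}[X_iV_i(X_{-i})],$$
where $V_i$ is linear. The Hermitian matrices $A_1,A_2$ are centered and jointly Gaussian, with
$$\mathbb E\big[\operatorname{tr}(A_iM)\operatorname{tr}(A_jM')\big]=R_{ij}\operatorname{tr}(MM')/d\qquad\text{for Hermitian }M,M'.\tag{1}$$
This is a quantum game in the sense of [1]: the referee picks $i$ uniformly, measures $A_i$, and pays player $i$ twice the outcome.

**Learning dynamics.** The FTQL dynamics are
$$\dot Y_i=V_i(X_{-i}),\qquad X_i=Q_i(Y_i):=\arg\max_X\{\operatorname{tr}(Y_iX)-\operatorname{tr}\theta_i(X)\},$$
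with the maximum taken over density matrices. As in [1], $\theta_i$ is continuous on $[0,1]$ and $\inf\theta_i''>0$. We call $\theta_i$ *admissible* if, in addition, it is $C^2$ on $(0,1]$ and
$$\theta_i'(0^+)>-\infty\qquad\text{or}\qquad\lim_{x\to0^+}\theta_i'(x)/\theta_i''(x)=0.$$
The Euclidean, von Neumann and Tsallis ($0<q\le2$) regularizers are admissible.

**Definition 1.** A pure profile $\psi=(\psi_1,\psi_2)\in\mathbb{CP}^d\times\mathbb{CP}^d$ is *learnable* if its *basin*, the set of initial scores $Y(0)$ for which $X_i(t)\to\psi_i\psi_i^\dagger$ for both players, has positive Lebesgue measure.

We also recall that $X^*$ is *variationally stable* if $\sum_i\operatorname{tr}[V_i(X_{-i})(X_i-X_i^*)]<0$ for all $X\ne X^*$ near $X^*$.

## 3. Local convergence

Fix a pure profile $\psi$. Let $P_i$ be the projector onto $\psi_i^\perp$, viewed as the real space $\mathbb R^n$, and let $V_i^\psi=V_i(\psi_{-i}\psi_{-i}^\dagger)$. Define
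$$\mu_i=\langle\psi_i,V_i^\psi\psi_i\rangle,\qquad F_i=P_iV_i^\psi\psi_i,\qquad W_i=P_iV_i^\psi|_{\psi_i^\perp},\qquad H_i=\mu_i-W_i .$$
The response to a rotation of the opponent's state is the real-linear map
$$B_ix=P_i\,V_i(x\psi_{-i}^\dagger+\psi_{-i}x^\dagger)\,\psi_i,\qquad x\in\psi_{-i}^\perp .$$
Put $W=W_1\oplus W_2$, $H=H_1\oplus H_2$ and $B=\begin{pmatrix}0&B_1\\B_2&0\end{pmatrix}$. Then $\psi$ is a Nash equilibrium exactly when $F=0$ and $H\succeq0$.

**Proposition 1.** *For admissible regularizers, every learnable profile is a Nash equilibrium. Moreover, suppose that $F=0$ and $H\succ0$ at $\psi$, and let $K=H^{-1}B$.*

1. *If all eigenvalues of $K$ have real part less than $1$, the basin of $\psi$ has nonempty interior.*
2. *If some eigenvalue of $K$ has real part greater than $1$, the basin of $\psi$ has measure zero.*

The proof is in Appendix A. It adapts the link between time averages and best-response dynamics due to Hofbauer, Sorin and Viossat [13]. Near a strict equilibrium of a finite game, best responses are constant, so the classical counterpart of $K$ is zero.

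## 4. The learning threshold

**The classical regime.** Restricting both players to computational basis states turns (1) into the Gaussian bimatrix model of [6]. There, the number of strict equilibria is asymptotically Poisson with mean one for $\rho=0$, and it diverges for every $\rho>0$.

**The quantum regime.** Let $\mathcal N_d$ be the number of learnable pure profiles. Our main result is the following.

**Theorem 1.** *Fix $\rho\in[0,1)$ and run FTQL with admissible regularizers in the random game* (1).

1. *If $\rho\le\rho_*$, then $\displaystyle\lim_{d\to\infty}\frac1d\log\mathbb P(\mathcal N_d\ge1)=\Sigma(\rho)$.*
2. *If $\rho>\rho_*$, then for every $\varepsilon>0$ there is $c>0$ such that, for large $d$,*
$$\mathbb P\Big(\big|\tfrac1d\log\mathcal N_d-\Sigma(\rho)\big|\le\varepsilon\Big)\ge1-e^{-cd}.$$

The proof bounds $\mathcal N_d$ between two counts that do not involve the regularizers. The conclusion therefore holds even if these are tuned to the realized game.

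For steep regularizers, a consistently asymptotically stable state is pure [1, Theorem 2]. By definition it attracts all nearby full-rank states, so it is learnable. This gives:

**Corollary.** *For $0\le\rho<\rho_*$ and steep admissible regularizers, the probability that FTQL has any consistently asymptotically stable state is at most $e^{d\Sigma(\rho)+o(d)}$.*

The sufficient condition of [1] is rarely met even above the threshold.

**Theorem 2.** *For every $\rho\in[0,1]$ and all large $d$, the random game* (1) *has a variationally stable state with probability at most $e^{-d/10}$.*

**Proof sketch.** For the upper bounds we count zeros of $F$ by the Kac–Rice formula. Stability forces the payoffs $\mu$ to be atypically large, and the dominant value turns out to be $\mu_1=\mu_2=(4+2\rho)/\sqrt3$. Since the Kac–Rice weight is exponentially large, we must show that stability at lower payoffs has negligible probability. This is the role of the next result.

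Call a sequence $S$ of $n\times n$ matrices *tight* if, for every $\beta>0$, there is $\gamma\in(0,1)$ such that all but $\beta n$ singular values of $S$ lie in $[\gamma,1/\gamma]$ for large $n$.

**Proposition 2.** *Let $S,S_0$ be sequences of deterministic real $n\times n$ matrices, with $S$ tight and $\|S_0\|$ bounded. Put $a(\xi)=\xi S-S_0$, and let $D$ have independent $N(0,T/n)$ entries, where $0<T\le2$. Fix $\xi_0>2r>0$ and $\delta>0$. If*
$$T\operatorname{tr}_n\big[(a(\xi_0)^\dagger a(\xi_0)+\delta)^{-1}\big]\ge1\tag{2}$$
*along the sequence, then the probability that $\det(a(\xi)-D)$ has no zero in the complex disc $|\xi-\xi_0|<2r$ is negligible.*

For the lower bounds we compute the second moment of the number of *uniformly* stable equilibria. Above $\rho_*$, this produces many of them with probability $e^{-o(d)}$. They all survive a perturbation of the game of constant size, so Gaussian isoperimetry raises the probability to $1-e^{-cd}$. The idea of boosting a second moment bound by concentration goes back to Frieze [14]. Complete proofs are in Appendices B–E.

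## 5. Concluding remarks

Passing from classical to quantum strategies moves the correlation threshold for learning a pure equilibrium from $0$ to $\rho_*$. The cause is the motion of the players' eigenvectors, encoded in $K$.

Our results concern two players of equal dimension and nonnegative correlation. Above $\rho_*$, we prove that the basins have nonempty interior, but we do not claim Lyapunov stability. Below $\rho_*$, we do not exclude convergence to mixed states that fail to be consistently asymptotically stable.

## Appendix A. Local properties of the dynamics

*Proof of Proposition 1.* Put $Z=Y/t$. If $X(t)$ converges to $\psi$, then $Z\to V^\psi$. Since $X_i(t)$ maximizes $\operatorname{tr}(Z_iX)-t^{-1}\operatorname{tr}\theta_i(X)$, the limit is a Nash equilibrium. Assume from now on that $F=0$ and $H\succ0$.

**Step 1: The rescaled mirror map.** Let $\Pi(Z)$ be the top eigenprojector of $Z$, with player indices suppressed. We claim that $Q(t\,\cdot)\to\Pi$ in $C^1$ near $V^\psi$. If $\theta'(0^+)$ is finite, the two maps agree there for large $t$.

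Otherwise, let $z_0>z_1\ge\dots\ge z_d$ be the eigenvalues of $Z$. The eigenvalues $x_a$ of $Q(tZ)$ satisfy $\theta'(x_0)-\theta'(x_a)=t(z_0-z_a)$. Hence $x_a\to0$ and $|\theta'(x_a)|\asymp t$ for $a\ge1$, uniformly near $V^\psi$.

By [1, Theorem 1], the derivative of $Q(t\,\cdot)$ multiplies the off-diagonal $(a,b)$ entry by
$$t\,\frac{x_a-x_b}{\theta'(x_a)-\theta'(x_b)} .$$
For $a=0$, this tends to $1/(z_0-z_b)$, the corresponding coefficient of $\Pi'$. For $a,b\ge1$, it equals $t/\theta''(x)$ at an intermediate point $x$, and tends to zero by admissibility. The diagonal entries of the derivative are $O(\sum_{a\ge1}t/\theta''(x_a))$, so they vanish as well.

**Step 2: Linearization.** In the time $s=\log t$,
$$dZ/ds=V(Q(e^sZ))-Z .$$
This field converges in $C^1$ near $V^\psi$ to $V(\Pi(Z))-Z$. The limit vanishes at $V^\psi$, with Jacobian $J=V\Pi'-I$. In the tangent coordinates $x\mapsto x\psi^\dagger+\psi x^\dagger$, the map $\Pi'$ sends $E$ to $H^{-1}PE\psi$, so $\Pi'V$ acts as $K$. Thus $J+I$ and $K$ have the same nonzero eigenvalues.

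**Step 3: Conclusion.** In case (1), $J$ is Hurwitz. A small sublevel set of a quadratic Lyapunov function is then forward invariant for large $s$, and all solutions in it converge to $V^\psi$. By Step 1, $X(t)$ converges to $\psi$.

In case (2), split the space into the spectral subspaces $E^\pm$ of $J$ for $\operatorname{Re}>0$ and $\operatorname{Re}\le0$. Choose $c>0$ and an inner product making them orthogonal, with $\langle v,Jv\rangle\ge4c|v|^2$ on $E^+$ and $\langle v,Jv\rangle\le c|v|^2$ on $E^-$. On a small ball $U$ about $V^\psi$ and for large $s$, the derivative of the field is within $c/2$ of $J$.

For the difference $v$ of two solutions in $U$, the cone $|v^+|\ge|v^-|$ is therefore invariant, and $|v^+|$ grows in it at rate at least $3c$. Hence the points that stay in $U$ from a given large integer time onward lie on a Lipschitz graph over $E^-$, which is a null set.

The FTQL field is globally Lipschitz, so its flow preserves open sets and null sets. Both claims follow. ∎

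## Appendix B. Spectral holes of random pencils

We use the notation of Proposition 2 and put
$$f_y(M)=\tfrac1n\log\det(M^\dagger M+y^2),\qquad M(\xi)=a(\xi)-D .$$
For $y>0$, the function $f_y$ is $1/(y\sqrt n)$-Lipschitz in the Frobenius norm. So $f_y(a-D)$ deviates from its mean by a fixed amount with probability $O(e^{-cn^2})$, uniformly in $a$.

Let $G=(M^\dagger M+y^2)^{-1}$ and $\tilde G=(MM^\dagger+y^2)^{-1}$. Differentiating $f_y(M+zE)$ at $z=0$ gives
$$\partial_zf_y=\operatorname{tr}_n(GM^\dagger E),\quad \partial_z^2f_y=-\operatorname{tr}_n[(GM^\dagger E)^2],\quad \partial_z\partial_{\bar z}f_y=y^2\operatorname{tr}_n(GE^\dagger\tilde GE).\tag{B.1}$$

The first lemma is a finite-dimensional form of the Hamilton–Jacobi method for Brown measures [15].

**Lemma B.1.** *For fixed $\eta>0$, uniformly over complex matrices $a$,*
$$\mathbb Ef_\eta(a-D)=\max_{y\ge\eta}\{f_y(a)-(y-\eta)^2/T\}+O(1/n).$$

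*Proof.* Let $u(t,y)=\mathbb Ef_y(a-\sqrt{t/T}\,D)$ on $[0,T]\times[\eta,\infty)$. The heat equation, (B.1) and $\|GM^\dagger\|\le1/(2y)$ give
$$u_t=\mathbb E(y\operatorname{tr}_nG)^2+O(1/n),\qquad u_y=2\,\mathbb E(y\operatorname{tr}_nG)\in[0,2/\eta].$$
By the Gaussian Poincaré inequality, $y\operatorname{tr}_nG$ has variance $O(n^{-2})$. Hence $u_t=u_y^2/4+O(1/n)$. Along any path $y(t)\ge\eta$ with $y(T)=\eta$,
$$\tfrac{d}{dt}u=(u_y/2+\dot y)^2-\dot y^2+O(1/n).$$
Straight paths give the lower bound. The backward solution of $\dot y=-u_y/2$ gives the upper bound, since $\int_0^T\dot y^2\ge(y(0)-\eta)^2/T$. ∎

At a single point, $f_0$ can fall below $f_\eta$ at merely exponential cost. The next lemma shows that doing so at many points costs more.

**Lemma B.2.** *Let $I\subset\mathbb C$ be bounded and infinite, and let $\varepsilon,L>0$. There are $\eta\in(0,1)$ and a finite set $I_0\subset I$ such that, with probability $1-O(e^{-Ln})$, some $\xi\in I_0$ satisfies $f_0(M(\xi))\ge f_\eta(M(\xi))-\varepsilon$.*

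*Proof.* We use the following fact.

$(*)$ *The squared distance of a row of $M(\xi)$ from an independent complex subspace of codimension at least $j$ stochastically dominates $T\chi_j^2/(2n)$.*

Indeed, if $P$ is a projector of rank $j$, then $\operatorname{Re}P\succeq P/2$ has at least $j$ eigenvalues no smaller than $1/2$. This proves $(*)$ for a centered row, and Anderson's inequality allows a shift.

Outside probability $e^{-Ln}$, $\|D\|$ is bounded by a constant depending on $L$; we intersect all events below with this one. By orthogonal invariance of $D$, assume that $S$ is diagonal with decreasing nonnegative entries. The last $n/2$ rows of $M(\xi)$ then have squared norm at most a constant $C_1$, for all $\xi\in I$.

**Step 1: Most rows.** Let $m=\lfloor\beta n\rfloor$ for a small $\beta$, and let $M'$ consist of the first $n-m$ rows of $M=M(\xi)$. Let $\ell_j$ be the distance of row $n-j+1$ from the span of the rows above it.

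By $(*)$, outside probability $O(e^{-Ln})$, each row of $M'$ has squared distance at least $c_1=c_1(L,\beta)>0$ from the span of the other rows of $M'$. The negative second moment identity [16] expresses $\operatorname{tr}(M'M'^\dagger)^{-1}$ as the sum of the reciprocals of these squared distances, so this trace is at most $n/c_1$. Fischer's inequality and $|\det M|^2=\det(M'M'^\dagger)\prod_{j\le m}\ell_j^2$ now give
$$f_\eta(M)-f_0(M)\le\frac{\eta^2}{c_1}+\beta\log(C_1+1)+\frac1n\sum_{j\le m}\log\ell_j^{-2}.\tag{B.2}$$
Choose $\beta$ so that the second term is at most $\varepsilon/4$ and $(4en/(Tm))^m\le e^{\varepsilon n/8}$. Then choose $\eta$ so that the first term is at most $\varepsilon/4$.

**Step 2: All but finitely many rows.** Let $J=4p$ for an integer $p$. For $j>J$ we have $\mathbb E(\chi^2_j)^{-p}\le(2/j)^p$. Successive conditioning and $(*)$ yield
$$\mathbb E\prod_{J<j\le m}\ell_j^{-2p}\le\prod_{j\le m}\Big(\frac{4n}{Tj}\Big)^p\le e^{p\varepsilon n/8}.$$
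Take $p\ge8L/\varepsilon$. By Markov's inequality, the terms $j>J$ contribute at most $\varepsilon/4$ to (B.2), outside probability $e^{-Ln}$.

**Step 3: The last rows.** Put $t=e^{-\varepsilon n/(8J)}$ and fix an integer $k>8JL/\varepsilon$. We claim that, for each $j\le J$ and any fixed distinct $\xi_1,\dots,\xi_k\in I$,
$$\mathbb P\big(\ell_j(\xi_l)\le t\text{ for all }l\big)=O(e^{-Ln}).\tag{B.3}$$
The lemma follows from this claim. Take $|I_0|=Jk$. Each $j$ rules out at most $k-1$ points, and at any remaining point the terms $j\le J$ contribute at most $\varepsilon/4$.

To prove (B.3), put $i=n-j+1$. Choose a unit vector $x_l$ annihilated by all rows of $M(\xi_l)$ other than row $i$, as a function of those rows. Then $|(M(\xi_l)x_l)_i|\le\ell_j(\xi_l)$.

The matrix $X=[x_1,\dots,x_k]$ is independent of row $i$ of $D$. If its least singular value is at least a constant $c_2>0$, the argument for $(*)$ bounds the conditional probability in (B.3) by $(Ct\sqrt n)^k=O(e^{-Ln})$. It remains to find such a $c_2$ outside probability $O(e^{-Ln})$.

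**Step 4: Linear independence.** Let $E_0$ be the span of the $i$-th coordinate vector and of those for which $S_{bb}\notin[\gamma,1/\gamma]$. Choose $\gamma$ so that $\dim E_0\le n/(4k)$. Replace these diagonal entries of $S$ by $1$ to obtain $S'$, and put $U=S'^{-1}(S_0+D)$. Then $\|U\|$ is bounded and, complexifying subspaces where needed,
$$(U-\xi_l)x_l\in E_0.\tag{B.4}$$

Let $E_s=E_0+UE_0+\dots+U^sE_0$ and $E_{-1}=0$. For $s<k$ we have $\dim E_s\le n/4$. Reveal $D$ successively on these spaces. The space $E_s$ is determined by $D|_{E_{s-1}}$, and given this information, $D$ remains an independent Gaussian map on $E_s\ominus E_{s-1}$. For a unit vector $v$ in that space,
$$\operatorname{dist}(Uv,E_s)\ge\gamma\operatorname{dist}((S_0+D)v,S'E_s).$$
So the left side is below $2c$ with conditional probability at most $(Cc)^{3n/4}$. Take a net of size $(C/c)^{n/4}$ and then take $c$ small. Outside probability $O(e^{-Ln})$, we get $\operatorname{dist}(Uv,E_s)\ge c|v|$ for all $v\in E_s\ominus E_{s-1}$ and all $s<k$. By induction,
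$$\operatorname{dist}(U^kv,E_{k-1})\ge c^k|v|\qquad(v\in E_0).\tag{B.5}$$

Let $\pi(z)=\prod_l(z-\xi_l)$, and let $x$ be in the span of the $x_l$. By (B.4), $\pi(U)x\in E_{k-1}$. Write $x=v+v'$ with $v\in E_0$ and $v'\perp E_0$. Since $\pi(U)v-U^kv\in E_{k-1}$, (B.5) gives $c^k|v|\le\|\pi(U)\||v'|$. Thus $|x|\le C\operatorname{dist}(x,E_0)$.

Given $\alpha\in\mathbb C^k$, apply this to $x^{(s)}=\sum_l\alpha_l\xi_l^sx_l$. By (B.4), $x^{(s+1)}-Ux^{(s)}\in E_0$, so $|x^{(s+1)}|\le C|x^{(s)}|$. By Lagrange interpolation, each $\alpha_lx_l$ is a fixed linear combination of $x^{(0)},\dots,x^{(k-1)}$. Hence $|\alpha|\le C|X\alpha|$, as required. ∎

*Proof of Proposition 2.* Put $\Lambda_y(\xi)=f_y(a(\xi))$ for $\sqrt\delta\le y\le1+\sqrt T$ and $|\xi-\xi_0|\le r$. By (B.1) and $S=(a+S_0)/\xi$, these functions are uniformly Lipschitz. Moreover,
$$\partial\bar\partial\Lambda_y=\frac{y^2}{n}\big\|(aa^\dagger+y^2)^{-1/2}\,S\,(a^\dagger a+y^2)^{-1/2}\big\|_F^2 .$$
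By tightness, each of the three factors has at most $n/4$ singular values below some positive constant. Their product therefore has at least $n/4$ singular values above a positive constant. So the average of $\Lambda_y$ over $|\xi-\xi_0|=r$ exceeds $\Lambda_y(\xi_0)$ by at least a constant $c_0>0$.

On the hole event, $f_0(M(\xi))$ is harmonic and $(2/r)$-Lipschitz on $|\xi-\xi_0|\le r$. Put $\varepsilon=c_0/6$ and divide the circle into finitely many arcs on which these functions vary by at most $\varepsilon$. Given $L$, apply Lemma B.2 to each arc and take the smallest resulting $\eta$.

Let $y$ attain the maximum in Lemma B.1 for $a(\xi_0)$. The derivative of the maximand is $2y\operatorname{tr}_n(a^\dagger a+y^2)^{-1}-2(y-\eta)/T$. It is positive for $y\le\sqrt\delta$ by (2), and negative for $y>\eta+\sqrt T$. So $y$ lies in the range above.

On the hole event, outside probability $O(e^{-Ln})$, the two lemmas and concentration give
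$$f_0(M(\xi_0))\le\Lambda_y(\xi_0)-(y-\eta)^2/T+\varepsilon,$$
$$f_0(M(\xi))\ge\Lambda_y(\xi)-(y-\eta)^2/T-4\varepsilon\qquad(|\xi-\xi_0|=r).$$
The mean value property then yields $c_0\le5\varepsilon$, a contradiction. Since $L$ was arbitrary, the hole event is negligible. ∎

## Appendix C. The Gaussian model and its free limit

**The law at a fixed profile.** By unitary invariance, take $\psi=(e_0,e_0)$. For $a,a',b\ge1$,
$$\mu_1=(A_1)_{00,00},\qquad (F_1)_a=(A_1)_{a0,00},\qquad (W_1)_{aa'}=(A_1)_{a0,a'0},$$
$$(B_1x)_a=\sum_b\big[(A_1)_{a0,0b}\,x_b+(A_1)_{ab,00}\,\bar x_b\big],$$
and symmetrically for player 2. If $A_1=A_2$, these formulas give $B_2=B_1^\top$. Hence $F,\mu,W_1,W_2,B_1$ and $D:=B_2-\rho B_1^\top$ are independent, with the following laws:

- $F\sim N(0,I/n)$ and $\mu\sim N(0,R/d)$.
- Each $W_i$ is a $d\times d$ GUE matrix with variance $1/d$, acting on $\mathbb R^n$.
- $B_1$ and $D$ have independent $N(0,2/n)$ and $N(0,T/n)$ entries, respectively.

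**The Kac–Rice formula.** In the chart $x\mapsto(\psi_i+x_i)_i$, put $v_i=V_i\big((\psi_{-i}+x_{-i})(\psi_{-i}+x_{-i})^\dagger\big)(\psi_i+x_i)$. The zeros of $F$ are the zeros of
$$\tilde F_i(x)=P_iv_i-\langle\psi_i,v_i\rangle x_i,\qquad\text{and}\qquad\tilde F'(0)=B-H.\tag{C.1}$$
The map $A\mapsto F(\psi)$ is linear and onto. By Sard's theorem, almost surely all zeros are nondegenerate. The coarea formula gives the Kac–Rice identity (cf. [17, Ch. 6]): for Borel $w(A,\psi)\ge0$,
$$\mathbb E\sum_{F(\psi)=0}w=\int p_{F(\psi)}(0)\,\mathbb E\big[|\det(H-B)|\,w\mid F(\psi)=0\big]\,d\psi.\tag{C.2}$$
Since $\operatorname{vol}\mathbb{CP}^d=\pi^d/d!$, we have $\int p_{F(\psi)}(0)\,d\psi=(d^d/d!)^2=e^{2d+o(d)}$. Gaussian norm bounds also give
$$\mathbb E[\det(H-B)^2\mid\mu]\le(C+C|\mu|)^{4n}.\tag{C.3}$$
By Cauchy–Schwarz, negligible events for $(\mu,W,B)$ thus contribute negligibly to (C.2).

**The free limit.** Assume $\rho<1$. Let $s_1,s_2$ be standard semicircular elements, and let $b,b'$ be circular elements of variances $2$ and $T$, all $*$-free in a tracial von Neumann algebra with trace $\tau$. We write $\|x\|_2^2=\tau(x^*x)$ and $\log\Delta(x)=\tau\log|x|$, using $\operatorname{tr}\otimes\tau$ for $2\times2$ blocks. We need three known facts.

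**(F1)** Independent centered Hermitian Gaussian matrices $M$ with $\|\mathbb EM^2-I\|\to0$, and with entry covariance of norm $O(1/n)$, converge strongly to a free semicircular family [18, Theorem 2.10]. Splitting $B_1,D$ into Hermitian and anti-Hermitian parts, we get convergence in probability of the normalized traces and norms of matrix-valued $*$-polynomials in $(W_1,W_2,B_1,D)$ to those in $(s_1,s_2,b,b')$.

**(F2)** The matrix Cauchy transform of an operator-valued semicircular element with covariance map $\mathcal C$ solves $G(z)^{-1}=z-\mathcal C(G(z))$ [19].

**(F3)** If $x$ is bounded and $*$-free from $b'$, then $b'x$ has spectral radius $\sqrt T\|x\|_2$ and a rotation-invariant Brown measure [20]. In particular, $\Delta(1-b'x)=1$ when $T\|x\|_2^2\le1$.

Put $h_i=\mu_i-s_i$ and
$$M_\xi=\begin{pmatrix}H_1&-B_1\\-B_2&\xi H_2\end{pmatrix},\qquad m_\xi=\begin{pmatrix}h_1&-b\\-\rho b^*-b'&\xi h_2\end{pmatrix},\qquad a_\xi=\xi h_2b^{-1}h_1-\rho b^* .$$
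Unbounded inverses are taken in the algebra of affiliated operators. Schur complements give
$$|\det M_{z^2}|=|\det H\,\det(z-K)|=|\det B_1\,\det(z^2H_2B_1^{-1}H_1-\rho B_1^\top-D)|.\tag{C.4}$$
For $g\in(0,1)^2$, put $q_i=g_i^{-2}$ and
$$\mu_i(g)=g_i^{-1}+g_i+2\rho g_{-i},\qquad\Phi(g)=-\log(g_1g_2)+\tfrac12|g|^2+2\rho g_1g_2 .$$
Let $\mathcal G=\{g\in(0,1)^2:(q_1-1)(q_2-1)\ge4\}$.

**Lemma C.1.**

1. *Suppose that $\mu_1,\mu_2\ge2$ and $T\tau[(a_\xi^*a_\xi+\delta)^{-1}]\le1$ for all $\xi>1$ and $\delta>0$. Then there is $g\in\mathcal G$ with $\mu=\mu(g)$ and $\lim_{\xi\downarrow1}\log\Delta(m_\xi)=\Phi(g)$.*
2. *Suppose that $g_1=g_2<1/\sqrt3$ and $\mu=\mu(g)$. Then $\mu_i>2$, the operator $m_\xi$ has a bounded inverse for all complex $|\xi|\ge1$, and $\log\Delta(m_1)=\Phi(g)$.*

*Proof.* Let $v=h_1^{-1/2}bh_2^{-1/2}$.

**Step 1: Formulas.** Suppose that $\mu_i>2$ and $0\le r<\|v\|^{-2}$. Then
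$$p_r=\begin{pmatrix}h_1&-\sqrt r\,b\\-\sqrt r\,b^*&h_2\end{pmatrix}$$
is positive with bounded inverse. We have $(p_r^{-1})_{12}=\sqrt r\,w_r$, where $w_r=h_1^{-1}b(h_2-rb^*h_1^{-1}b)^{-1}$. Put $g_i=g_i(r)=\tau[(p_r^{-1})_{ii}]$. By (F2), continued analytically from large $\mu$,
$$\mu_i=g_i^{-1}+g_i+2rg_{-i}.\tag{C.5}$$
Let $\Gamma_{ij}=-\partial g_i/\partial\mu_j=\|(p_r^{-1})_{ij}\|_2^2$. Differentiating (C.5) gives
$$\begin{pmatrix}q_1-1&-2r\\-2r&q_2-1\end{pmatrix}\Gamma=I.$$
Hence $q_i>1$ and, using continuity at $r=0$,
$$\|w_r\|_2^2=\frac2{(q_1-1)(q_2-1)-4r^2}.$$
Also,
$$\log\Delta(p_r)=-\log(g_1g_2)+\tfrac12|g|^2+2rg_1g_2,\tag{C.6}$$
because both sides have gradient $g$ in $\mu$, and their difference vanishes along $\mu+t(1,1)$ as $t\to\infty$.

For $r=\rho/\xi$ we have $a_\xi^{-1}=w_r/\xi$. Therefore
$$T\|a_\xi^{-1}\|_2^2\le1\iff\xi^2(q_1-1)(q_2-1)\ge4,\tag{C.7}$$
and likewise with strict inequalities. The Schur complement of $h_1$ in $m_\xi$ is
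$$\xi\,(1-b'w_r/\xi)\,(h_2-rb^*h_1^{-1}b).\tag{C.8}$$
By (F3), the inequalities in (C.7) imply $\Delta(m_\xi)=\xi\Delta(p_r)$.

**Step 2: Proof of (1).** The hypothesis says that $T\|a_\xi^{-1}\|_2^2\le1$ for all $\xi>1$. If $\rho=0$, then $\|a_\xi^{-1}\|_2^2=2\xi^{-2}\tau(h_1^{-2})\tau(h_2^{-2})$, which is finite only if $\mu_1,\mu_2>2$.

If $\rho>0$, use $h_1^{1/2}a_\xi^{-1}h_2^{1/2}=v(\xi-\rho v^*v)^{-1}$. With $\nu$ the law of $v^*v$, it shows that $\int x(\xi-\rho x)^{-2}d\nu(x)$ is bounded for $\xi>1$. Integrating over bounded intervals of $\xi$ forces $\nu((1/\rho,\infty))=0$, so $\rho\|v\|^2\le1$. For the spectral projection $e$ of $h_1$ on $[0,\varepsilon]$, freeness gives
$$\|v\|^2\tau(e)\ge\|ev\|_2^2=2\tau(eh_1^{-1})\tau(h_2^{-1})\ge\frac{2\tau(e)}{\varepsilon\|h_2\|}.$$
So $e=0$ for small $\varepsilon$, that is, $\mu_1>2$. Similarly $\mu_2>2$.

In both cases Step 1 applies with $r=\rho/\xi$. As $\xi\downarrow1$, the numbers $g_i(r)<1$ are nondecreasing, so they converge. Passing to the limit in (C.5)–(C.7) proves (1).

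**Step 3: Proof of (2).** Let $\kappa=1+2\rho<3$. By (F2), the operator $\mu_1-p_\rho$ is semicircular with variance $\kappa$. Since $\mu_1=g_1^{-1}+\kappa g_1>2\sqrt\kappa$, Step 1 applies with $r=\rho$. The semicircle's Cauchy transform is the smaller root of (C.5), so $g(\rho)=g$. By (C.7), $T\|w_\rho\|_2^2<1$ and $\log\Delta(m_1)=\Phi(g)$.

Expanding $h_i^{-1}=\sum_ks_i^k/\mu_i^{k+1}$ and using the free Wick formula shows that all mixed moments of $h_1^{-1},h_2^{-1},b,b^*$ are nonnegative. The Neumann series for $w_r$ therefore gives $\|w_r\|_2\le\|w_\rho\|_2$ for complex $|r|\le\rho$. By (F3), the operator (C.8) is invertible for $|\xi|\ge1$. ∎

## Appendix D. Upper bounds

**Lemma D.1.** *The function $\Theta(g)=2+2\Phi(g)-\frac12\mu(g)^\top R^{-1}\mu(g)$ has maximum $\Sigma(\rho)$ on $\mathcal G$, attained at $g_1=g_2=1/\sqrt3$.*

*Proof.* Write $\mu(g)=\zeta+2Rg$ with $\zeta_i=g_i^{-1}-g_i$. Expanding and using $R^{-1}\succeq I/\lambda$, we get
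$$\Theta(g)\le\sum_i\Big[\log q_i+\frac1{q_i}-1-\frac{(q_i-1)^2}{2\lambda q_i}\Big],$$
with equality when $g_1=g_2$. Each summand has derivative $(q_i-1)(2\lambda-1-q_i)/(2\lambda q_i^2)$, so it decreases for $q_i\ge3$. Lowering the $q_i$ that exceed $3$, we may assume that $(q_1-1)(q_2-1)=4$.

Then $p=q_1q_2\ge9$ and $q_1+q_2=p-3$, and the sum equals
$$\log p-1-\frac3p-\frac{p-6-3/p}{2\lambda}.$$
Its derivative in $p$ is at most $\frac19+\frac1{27}-\frac14<0$, and its value at $p=9$ is $\Sigma(\rho)$. ∎

*Proof of the upper bounds in Theorem 1.* Let $\mathcal S$ be the event that $H\succ0$ and all eigenvalues of $K$ have real part at most $1$. By (C.2), almost surely no zero of $F$ has $\det H=0$. Proposition 1 therefore gives
$$\mathbb E\mathcal N_d\le e^{2d+o(d)}\,\mathbb E\big[|\det(H-B)|\mathbf 1_{\mathcal S}\big].$$
We show that the right side is at most $e^{d\Sigma(\rho)+o(d)}$. Both upper bounds then follow from Markov's inequality.

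By (C.3), we may restrict $\mu$ to a large compact set. By compactness and Lemma D.1, it suffices to prove the following claim.

*Claim.* Suppose that, along a subsequence, $\mu^{(d)}\to\mu$ and $\frac1n\log\mathbb E[|\det(H-B)|\mathbf 1_{\mathcal S}\mid\mu^{(d)}]\to\phi>-\infty$. Then $\mu=\mu(g)$ and $\phi\le\Phi(g)$ for some $g\in\mathcal G$.

**Step 1: Freezing $W$ and $B_1$.** Condition on $\mu^{(d)}$. By (C.3), $\mathbb P(\mathcal S)\ge2e^{-Ln}$ for some $L$. So the set of $(W,B_1)$ with $B_1$ invertible and $\mathbb P(\mathcal S\mid W,B_1)\ge e^{-Ln}$ has probability at least $e^{-Ln}$.

By Gaussian isoperimetry, this set comes within Frobenius distance $O(1)$ of every set of probability $1/2$. Using (F1), we can choose in it a deterministic sequence with bounded norms that converges in $*$-moments to $(s_1,s_2,b)$. Since $H\succ0$ along it, $\mu_1,\mu_2\ge2$.

**Step 2: Applying the hole bound.** Put $S=H_2B_1^{-1}H_1$ and $S_0=\rho B_1^\top$. The laws of $h_i$ and $|b|$ have no atom at zero, so $S$ is tight. By (C.4), on $\mathcal S$ the polynomial $\det(a(\xi)-D)$ has no zero with $\operatorname{Re}\xi>1$. Proposition 2 thus implies, for all $\xi>1$ and $\delta>0$,
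$$T\operatorname{tr}_n[(a(\xi)^\top a(\xi)+\delta)^{-1}]<1\qquad\text{for large }n.$$

To pass to the limit, replace $B_1^{-1}$ by $\max(B_1^\top B_1,\gamma)^{-1}B_1^\top$, defined by functional calculus, and do the same for $b^{-1}$. The modified traces converge. The modifications have normalized rank tending to zero with $\gamma$, and a change of normalized rank $\beta$ moves the trace by at most $2\beta/\delta$. Hence Lemma C.1(1) applies and provides $g$.

**Step 3: The determinant.** Let all matrices be random again. On $\mathcal S$, (C.4) gives $|\det(H-B)|\le|\det M_\xi|$ for $\xi>1$. For $\eta>0$, the quantity $\frac1{2n}\log\det(M_\xi^\top M_\xi+\eta^2)$ converges to its free analogue by (F1). Deviations of fixed size are negligible by Gaussian concentration. Letting $\eta\downarrow0$ gives $\phi\le\log\Delta(m_\xi)$, and letting $\xi\downarrow1$ proves the claim. ∎

*Proof of Theorem 2.* Unilateral deviations show that each component of a variationally stable state is a unique best response. The state is therefore pure, with $F=0$. At the pure profile with chart coordinate $tx$, the sum defining variational stability equals $t^2\langle x,(2B-H)x\rangle+O(t^3)$. Hence $H\succeq B+B^\top$, and
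$$\max_i\mu_i\ge\lambda_{\max}(W+B+B^\top).$$

At a fixed profile, the spectral law of $W+B+B^\top$ tends to a semicircle of variance $5+4\rho$, by (F1) and (F2). Its right edge is at least $2\sqrt5>4.47$. By concentration of Lipschitz spectral statistics, the event $\lambda_{\max}<4.47$ is negligible. By (C.2) and (C.3), so is the probability that it occurs at some zero of $F$.

It remains to bound $\mathbb P(\max_\psi u_i(\psi)\ge4.47)$. By (1),
$$\mathbb E(u_i(\psi)-u_i(\varphi))^2\le\tfrac2d\sum_j|\psi_j-\varphi_j|^2 .$$
The Sudakov–Fernique inequality gives $\mathbb E\max u_i\le4+o(1)$. Gaussian concentration bounds the probability by $\exp(-(0.47-o(1))^2d/2)$, and $0.47^2/2>1/10$. ∎

## Appendix E. Lower bounds

*Proof of the lower bounds in Theorem 1.* Fix $g_1=g_2<1/\sqrt3$ and put $\bar\mu=\mu_1(g)$. Let $\|A\|_\otimes$ be the maximum of $|\langle x\otimes y,A_i(x'\otimes y')\rangle|$ over $i$ and unit vectors. It is at most the Frobenius norm of $A$, and a net argument shows that it is $O(1)$ with high probability.

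**Step 1: Good equilibria.** Call a zero $\psi$ of $F$ *good* if
$$|\mu_i-\bar\mu|\le1/d,\qquad H\succeq\gamma,\qquad\|K^\ell\|\le\tfrac12,\qquad\|A\|_\otimes\le C_0,\qquad\big|\tfrac1n\log|\det(H-B)|-\Phi(g)\big|\le\varepsilon_d .$$
Let $N$ count the good zeros.

By Lemma C.1(2), the free limit of $K$ has spectral radius less than $1$. Hence, by (F1), there are constants $\gamma,\ell,C_0$ and a sequence $\varepsilon_d\to0$ such that, given $F=0$ and the first condition, the other four hold with probability tending to one. For the bound on $\|A\|_\otimes$, note that the conditioning changes only one row and column of each $A_i$, by $O(1)$ in Euclidean norm. By (C.2),
$$\mathbb EN=e^{d\Theta(g)+o(d)}.\tag{E.1}$$

At a good zero, $(H-B)^{-1}=(I-K^\ell)^{-1}\sum_{j<\ell}K^jH^{-1}$ has bounded norm. The map $\tilde F$ in (C.1) is linear in $A$, and its derivatives of order at most two on the unit ball are $O(\|A\|_\otimes)$. Apply the contraction principle to $x\mapsto x+(H-B)^{-1}\tilde F(x)$. It gives constants $\delta_0,\delta_1>0$ with two properties:

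- **(a)** Distinct good zeros are at distance at least $\delta_0$.
- **(b)** If $\|A'-A\|_F\le\delta_1$, then $A'$ has at least $N(A)$ learnable profiles.

For (b), each good zero moves by $O(\delta_1)$, so they remain distinct. After rotating the tangent spaces, $H$ and $B$ change by $O(\delta_1)$ in norm. Thus $H\succ0$ and $\|K^\ell\|<1$ persist, and Proposition 1 applies.

**Step 2: The two-point density.** For two profiles $\psi,\varphi$, put $c_i=|\langle\psi_i,\varphi_i\rangle|^2$ and $P=c_1c_2$. Distinct good zeros have $c_1,c_2<1$, because their best responses are unique. By (a), $1-P$ is bounded below. We may ignore the null set $P=0$.

Under the uniform measure, $c_i$ has density $d(1-c_i)^{d-1}$. Consider the $d-1$ complex coordinates orthogonal to $\psi_i$ and $\varphi_i$. In each of them, by (1), $F_i(\psi)$ and $F_i(\varphi)$ form a circular Gaussian pair with squared correlation $Pc_{-i}$. By unitary invariance, these pairs are independent of each other and of the remaining eight real coordinates.

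Those eight coordinates have covariance at least $(1-\rho)\min_i(1-c_i)/n$ times the identity, since $R\succeq(1-\rho)I$ and $V_i^\psi,V_i^\varphi$ are GUE matrices with correlation $c_{-i}$. Therefore the density of $(F(\psi),F(\varphi))$ at zero, multiplied by the volume density of $(c_1,c_2)$, is at most
$$e^{4d+o(d)}e^{-(d-5)\mathcal L},\qquad e^{\mathcal L}=\prod_i\frac{1-Pc_{-i}}{1-c_i}=\frac{1-P(c_1+c_2)+P^3}{1-(c_1+c_2)+P}.$$
For fixed $P$, the last ratio increases with $c_1+c_2$. Writing $c=\sqrt P$ from now on,
$$\mathcal L\ge2\log(1+c+c^2).\tag{E.2}$$

**Step 3: The two-point payoffs.** Let $p_i=\psi_i\psi_i^\dagger$ and $p_i'=\varphi_i\varphi_i^\dagger$. Put
$$t_i=\frac{\frac12(p_ip_i'+p_i'p_i)-c_ip_i}{1-c_i},$$
and define $t_i'$ by exchanging $p_i$ and $p_i'$. Then
$$\operatorname{tr}t_ip_i=0,\quad\operatorname{tr}t_ip_i'=c_i,\quad\operatorname{tr}t_i^2=\frac{c_i}{2(1-c_i)},\quad\operatorname{tr}t_it_i'=\frac{c_i(1-2c_i)}{2(1-c_i)}.$$
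Define
$$\alpha_i=\frac{\mu_i(\psi)+\mu_i(\varphi)}{\sqrt2},\qquad\beta_1=\frac{\operatorname{tr}[A_1(t_1\otimes p_2+t_1'\otimes p_2')]}{\sqrt2},$$
and define $\beta_2$ symmetrically. The vector $\beta$ is a linear function of $(F(\psi),F(\varphi))$. By (1),
$$d\operatorname{Cov}\alpha=(1+P)R,\qquad d\operatorname{Cov}(\alpha,\beta)=PR,\qquad d\operatorname{Cov}\beta=PR+E,$$
where $E=\operatorname{diag}(e_1,e_2)$ and $e_i=(c_i-P)/(2(1-c_i))$. Note that $e_1e_2=P/4$.

Given $F(\psi)=F(\varphi)=0$, the vector $\alpha$ is thus a centered Gaussian with covariance at most $\frac1d[R+((PR)^{-1}+E^{-1})^{-1}]$. Good pairs have $\alpha=\sqrt2\bar\mu\mathbf 1+O(1/d)$. By the Chernoff bound and Woodbury's identity, this has conditional probability at most
$$C\exp\big[-d(2\bar\mu^2/\lambda-\mathcal Q)\big],\qquad\mathcal Q=\frac{\bar\mu^2}{\lambda^2}\mathbf 1^\top(kR^{-1}+E^{-1})^{-1}\mathbf 1,\qquad k=1+\frac1P .$$
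With $\sigma=e_1^{-1}+e_2^{-1}\ge4/c$,
$$\mathbf 1^\top(kR^{-1}+E^{-1})^{-1}\mathbf 1=\frac{2k/(1-\rho)+\sigma}{(k^2+k\sigma)/(1-\rho^2)+4/P}.$$
This is nonincreasing in $\sigma$, because $4/P\le k^2\le k^2/(1-\rho)^2$. Evaluating at $\sigma=4/c$ and using $\lambda\le2$ gives
$$\mathcal Q\le\frac{2\bar\mu^2c^2}{\lambda(1+2\lambda c+c^2)}\le\frac{\bar\mu^2}{\lambda(1+\lambda)}\chi(c),\qquad\chi(c)=\frac{6c^2}{1+4c+c^2}\in[0,1].\tag{E.3}$$

**Step 4: The second moment.** We claim that $\log(1+c+c^2)\ge\chi(c)\log3$ on $[0,1]$. The difference vanishes at both endpoints. Its derivative has the sign of $(x+4)^2/(x+1)-12\log3$, where $x=c+1/c\ge2$. This expression decreases with $c$, so the difference first increases and then decreases, which proves the claim.

Apply the Kac–Rice formula to pairs. The two determinants have product $e^{2n\Phi(g)+o(d)}$ by the definition of good zeros. Steps 2 and 3, together with (E.1), give
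$$\mathbb EN^2\le\mathbb EN+(\mathbb EN)^2e^{d\max(\omega,0)+o(d)},\qquad\omega=\frac{\bar\mu^2}{\lambda(1+\lambda)}-2\log3 .\tag{E.4}$$
As $g_1=g_2\uparrow1/\sqrt3$, we have $\bar\mu\to2(1+\lambda)/\sqrt3$. Hence $\omega\to-\Sigma(\rho)$ and $\Theta(g)\to\Sigma(\rho)$.

**Step 5: Conclusion.** Suppose that $\rho\le\rho_*$. From $\mathbb P(N\ge1)\ge(\mathbb EN)^2/\mathbb EN^2$ and (E.4),
$$\liminf_{d\to\infty}\tfrac1d\log\mathbb P(\mathcal N_d\ge1)\ge\min\{\Theta(g),-\omega,0\}.$$
The right side tends to $\Sigma(\rho)$, which proves part (1).

Suppose that $\rho>\rho_*$. Choose $g$ with $\omega<0$ and $\Theta(g)>\max\{0,\Sigma(\rho)-\varepsilon\}$. By (E.4) and the Paley–Zygmund inequality, the set of games with $N\ge\mathbb EN/2$ has probability $e^{-o(d)}$. The game $A$ is a $\sqrt{2/d}$-Lipschitz image of a standard Gaussian vector. By Gaussian isoperimetry, it lies within Frobenius distance $\delta_1$ of this set with probability $1-e^{-\Omega(d)}$. On that event, (b) gives $\mathcal N_d\ge\mathbb EN/2\ge e^{d(\Sigma(\rho)-\varepsilon)}$ for large $d$. This proves part (2). ∎
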